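\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Repair}{\textsc{Repair}}
\newcommand{\Absorb}{\textsc{Absorb}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\swap}{swap}
\DeclareMathOperator{\polylog}{polylog}

\title{Consistent Low-Rank Approximation in Every Unitarily\\ Invariant Norm, and over Sliding Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In consistent low-rank approximation, the rows of a matrix $A\in\mathbb{Z}^{n\times d}$ with entries bounded by $M$ arrive one at a time, and a near-optimal $k$-dimensional subspace must be maintained with little total change. Woodruff and Zhou obtain a $(1+\eps)$-approximation in the Frobenius norm with recourse $\frac{k^{3/2}}{\eps^2}\polylog(ndM)$. We give a deterministic algorithm that keeps \emph{every} squared singular value of the residual within a factor $1+\eps$ of its optimum. Its output is therefore near-optimal in all unitarily invariant norms at once. It replaces at most $k+k\log_{1+\eps}(ndM^2)$ directions over the whole stream, and this number is optimal including its leading constant. We then allow deletions, and bound the recourse by the ridge leverage scores of the updated rows. For sliding windows of length $W$, a case left open by Woodruff and Zhou, this gives a $(1+\eps)$-approximation in the Frobenius norm with $O(\frac k\eps\log(WdM))$ replacements per window, which is again optimal. The spectral norm, in contrast, can require $\Omega(d/\eps)$ replacements per window.
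\end{abstract}

\section{Introduction}
Low-rank approximation summarizes a matrix $A\in\R^{n\times d}$ by projecting its rows onto a $k$-dimensional subspace $V$. If $P_V$ denotes the orthogonal projection onto $V$, the error of the summary is the residual $A-AP_V$. The truncated singular value decomposition $A_k$ minimizes all singular values of the residual simultaneously. One subspace thus serves a user who cares about average error (the Frobenius norm), about the worst direction (the spectral norm), or about any other unitarily invariant norm.

\paragraph{Data streams.}
When observations arrive over time, the subspace has to follow the data. In the row-arrival model, the current matrix consists of all rows seen so far. In the sliding window model, it consists of the last $W$ rows.

\paragraph{Consistency.}
A change of subspace alters the features handed to later computations, so changes should be rare. Woodruff and Zhou~\cite{WZ26} formalized this goal. Their main result \cite[Theorem 1.3]{WZ26} is a randomized algorithm for the Frobenius norm in the row-arrival model, with recourse $\frac{k^{3/2}}{\eps^2}\polylog(ndM)$ on integer matrices with entries bounded by $M$. We ask whether small recourse is compatible with the full guarantee of the singular value decomposition, and whether it remains possible when rows expire. The second question is raised in~\cite{WZ26}.

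\subsection{Our Contributions}
\paragraph{Formal model.}
Throughout, $1\le k<d$ and $0<\eps\le1$. After step $t$ the algorithm outputs a $k$-dimensional subspace $V_t\subseteq\R^d$ with projection $P_t$. As in~\cite{WZ26}, its \emph{recourse} is $\sum_t\|P_t-P_{t-1}\|_F^2$. Our upper bounds hold for a stricter cost. Let
\[\swap(V,V')=k-\dim(V\cap V')\]
be the number of directions that must be replaced to turn $V$ into $V'$. The \emph{number of swaps} of an algorithm is $\sum_t\swap(V_{t-1},V_t)$, and the recourse is at most twice this number. Our algorithms use exact real arithmetic and eigendecompositions. Except in Corollary~\ref{cor:space}, they store the $d\times d$ Gram matrix.

\paragraph{Theoretical results.}
Our main theorem strengthens both the accuracy and the recourse in \cite[Theorem 1.3]{WZ26}, under the same hypothesis.

\begin{theorem}\label{thm:main}
Suppose $n$ rows in $\mathbb{Z}^d$ with entries of magnitude at most $M$ arrive in a stream. There is a deterministic algorithm that makes at most
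\[k+k\log_{1+\eps}(ndM^2)=O\Big(\frac k\eps\log(ndM)\Big)\]
swaps, such that at all times the current matrix $A$ and output projection $P$ satisfy
\begin{align}
\sigma_i^2(A-AP)&\le(1+\eps)\,\sigma_{k+i}^2(A)&&\text{for all }i\ge1,\label{eq:tail}\\
\sigma_i^2(AP)&\ge\sigma_i^2(A)-\eps\,\sigma_{k+1}^2(A)&&\text{for all }i\le k,\label{eq:head}\\
\|A-AP\|_F^2&\le\|A-A_k\|_F^2+\eps\textstyle\sum_{i=k+1}^{2k}\sigma_i^2(A).\label{eq:frob}
\end{align}
In particular, $\|A-AP\|^2\le(1+\eps)\|A-A_k\|^2$ for every unitarily invariant norm.
\end{theorem}

If only the Frobenius norm matters, storing $O(kd/\eps)$ numbers suffices (Corollary~\ref{cor:space}). If the rows arrive in random order, they may be arbitrary real vectors, and $O(\frac k\eps\log n)$ swaps suffice in expectation (Corollary~\ref{cor:random}).

Our second result answers the question about sliding windows. The parameter $m$ trades accuracy for recourse, and the basic case is $m=k$.

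\begin{theorem}\label{thm:window}
Let $k\le m\le d$, and suppose the rows are integer vectors with entries of magnitude at most $M$. There is a deterministic algorithm that makes $O(\frac m\eps\log(WdM))$ swaps in any $W$ consecutive steps, such that at all times the matrix $A$ of the last $W$ rows satisfies
\begin{equation}\label{eq:dyn}
\begin{aligned}
\|A-AP\|_F^2&\le(1+\eps)\|A-A_k\|_F^2,\\
\sigma_i^2(A-AP)&\le(1+\eps)\,\sigma_{k+i}^2(A)+\tfrac\eps m\|A-A_m\|_F^2\qquad\text{for all }i\ge1.
\end{aligned}
\end{equation}
\end{theorem}

Taking $m=d$ recovers \eqref{eq:tail} with $O(\frac d\eps\log(WdM))$ swaps per window. Theorem~\ref{thm:window} follows from a bound for arbitrary updates. The \emph{rank-$q$ ridge leverage score} of a row $a$ of $A$ is $a^\top(A^\top A+\frac1q\|A-A_q\|_F^2I)^+a\in[0,1]$.

\begin{theorem}\label{thm:dyn}
Let $k\le m\le d$. There is a deterministic algorithm that maintains \eqref{eq:dyn} under arbitrary insertions and deletions of real rows, starting from the empty matrix. During any interval $J$ of updates it makes $O\big(\frac1\eps(m+\sum_{t\in J}\tau_t)\big)$ swaps. Here $\tau_t$ is the rank-$10m$ ridge leverage score of the $t$-th updated row, taken just after its insertion or just before its deletion.
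\end{theorem}

Finally, we prove lower bounds. Call an output \emph{spectrally accurate} if it satisfies \eqref{eq:tail} for $i=1$, and \emph{Frobenius accurate} if it satisfies the first line of \eqref{eq:dyn}.

\begin{theorem}\label{thm:lb}
The following bounds hold in expectation for randomized algorithms, on random integer streams that do not depend on the algorithm.
\begin{enumerate}
\item[(a)] Fix $k$, $\eps$ and $\delta\in(0,\frac13)$. For all large $M$ there is a stream with entries at most $M$ and $n,d=O(\log M)$ on which an algorithm that is always spectrally accurate makes at least $(1-3\delta)\,k\log_{1+\eps}(ndM^2)$ swaps.
\item[(b)] Let $\eps\le\frac16$ and $M\ge10$. There is a stream with entries at most $M$, $d=4k$ and $n=O(\frac k\eps\log M)$ on which spectral accuracy requires recourse $\Omega(\frac k\eps\log M)$, and Frobenius accuracy requires $\Omega(\frac k\eps\log M)$ swaps.
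\item[(c)] Let $\eps\le\frac16$ and $d\ge2k$. For some $W=\Theta(d/\eps)$ there is a $0/1$ stream on which spectral accuracy over windows of length $W$ requires $\Omega(d/\eps)$ swaps per window.
\end{enumerate}
In (b) and (c), each output need only be accurate with probability $9/10$.
\end{theorem}

By (a), the leading constant in Theorem~\ref{thm:main} is optimal. By (b), that theorem is also optimal up to a constant factor for the recourse measure of~\cite{WZ26}, once $M\ge(k/\eps)^{\Omega(1)}$. Independent copies of the stream in (b), separated by $W$ zero rows, show that the number of swaps in Theorem~\ref{thm:window} is optimal for $m=k$ whenever one copy fits in a window and $M\ge W^{\Omega(1)}$. For the Frobenius norm alone, we claim optimality only for swaps.

\paragraph{Organization of the paper.}
Section~\ref{sec:insert} proves Theorem~\ref{thm:main}, Section~\ref{sec:dyn} proves Theorems~\ref{thm:window} and~\ref{thm:dyn}, and Section~\ref{sec:lb} proves Theorem~\ref{thm:lb}.

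\subsection{Related Work}
\subsubsection{Consistency}
Recourse has been studied extensively for clustering~\cite{LV17,FLNS21}. The closest work to ours is~\cite{WZ26}. Besides its main theorem, that paper states a bound of $O(\frac k{\eps^2}\log^3n)$ for streams with polynomial online condition number. It also states a constant bound per rank-one update, which amounts to $O(W)$ per window, and a lower bound of $\Omega(\frac k\eps\log\frac nk)$. The proof of the lower bound compares outputs at the two ends of a phase. Such a comparison needs a triangle inequality, which holds for swaps but fails for squared distances. We therefore prove our lower bounds directly; part (b) uses a randomized form of their geometric phases. None of our proofs relies on a result of~\cite{WZ26}.

Online PCA with spectral bounds~\cite{KL15} is a different model, in which directions are never removed and more than $k$ of them may be used.

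\subsubsection{Volumes and Leverage Scores}
Exchanging one vector at a time to increase a determinant is the idea behind strong rank-revealing factorizations~\cite{GE96,Pan00,DGTY24}. Those methods select columns of a fixed matrix and control all singular values up to polynomial factors. We exchange arbitrary directions, which brings the factor down to $1+\eps$. Our potential is built from the shorted operator~\cite{And71}. Inequality \eqref{eq:head} is the per-vector guarantee of~\cite{MM15}.

Ridge leverage scores and their monotonicity are from~\cite{CMM17}. Determinant bounds on sums of online scores appear in~\cite{CMP20,BDM20}, and \cite{BDM20} applies them in reverse time to sliding windows. The use of integrality to avoid condition numbers follows~\cite{CW09,WY22}.

\subsubsection{Strawman Approaches}
A Frobenius guarantee says little about individual singular values. Let $k=1$ and $A^\top A=\mathrm{diag}(1+\eps(d-1),1,\ldots,1)$. The second coordinate axis is Frobenius accurate, yet its squared spectral error is $1+\eps(d-1)$ times the optimum. A black-box reduction would thus need accuracy about $\eps/d$, and its recourse bound would grow with $d$.

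For windows, one might try to divide time into epochs in which the optimal cost grows by a factor $1+\eps$, as in~\cite{WZ26}. The optimal cost is no longer monotone, however, so its range does not bound the number of epochs.

\subsection{Technical Overview}
\paragraph{A monotone potential.}
Let $C=A^\top A$. Among the positive semidefinite matrices $S\preceq C$ with range $V$ there is a largest one, and our potential $\Phi$ is the logarithm of the product of its $k$ nonzero eigenvalues. A new row can only increase $\Phi$. For invertible $C$, the potential also equals $\ln\det C$ minus the log-determinant of $C$ compressed to $V^\perp$. Hence it detects a relative error in any singular value of the residual, however small that value is. We show that if any of \eqref{eq:tail}--\eqref{eq:frob} fails, then a single swap raises $\Phi$ by $\ln(1+\eps)$. Integrality confines $\Phi$ to $[0,k\ln(ndM^2)]$, even though individual singular values can be exponentially small.

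\paragraph{Deletions.}
With deletions we track the gap $\Gamma$ between $\Phi$ and its maximum over all subspaces. An update with leverage score $\tau\le\frac12$ increases $\Gamma$ by $O(\tau)$. An update with score near $1$ can increase it by an unbounded amount. We show that one swap undoes all but $\ln4$ of this increase. For insertions this follows from interlacing. For deletions it follows from a symmetry: replacing $(V,C)$ by $(V^\perp,C^{-1})$ preserves $\Gamma$ and turns deletions into insertions.

\paragraph{Sliding windows.}
To avoid a factor of $d$, we work with $C+\rho I$, where the ridge $\rho$ keeps the effective dimension at $O(m)$. Within $W$ consecutive steps no row both enters and leaves. The entering rows then form an insertion-only stream, and so do the leaving rows when read backwards. Each of these streams has total score $O(m\log(WdM))$.

\subsection{Preliminaries}\label{sec:prelim}
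Vectors, including rows of $A$, are written as columns. For $C\succeq0$, let $\lambda_1(C)\ge\lambda_2(C)\ge\cdots$ be its eigenvalues, padded with zeros, and let $C^+$ be its pseudoinverse. Put
\[F_k(C)=\sum_{i\le k}\ln\lambda_i(C),\qquad \tail_k(C)=\sum_{i>k}\lambda_i(C).\]
For a subspace $X$ with orthonormal basis $B$, the \emph{compression} of $C$ to $X$ is $C[X]=B^\top CB$, viewed as an operator on $X$. If $C=A^\top A$, then $\sigma_i^2(AP_V)=\lambda_i(C[V])$ and $\sigma_i^2(A-AP_V)=\lambda_i(C[V^\perp])$.

We use the following standard facts~\cite{HJ13}.
\begin{itemize}
\item Each $\lambda_i$ is monotone in the order $\preceq$, and $\lambda_{i+1}(C+aa^\top)\le\lambda_i(C)$. If $X$ has codimension $j$, then $\lambda_{i+j}(C)\le\lambda_i(C[X])\le\lambda_i(C)$. We refer to these inequalities as interlacing.
\item If $C\succ0$, then $\det(C\pm aa^\top)=(1\pm a^\top C^{-1}a)\det C$ (the determinant lemma), and $\det C[V^\perp]=\det C\cdot\det(C^{-1}[V])$ (Jacobi's identity).
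\item If $a\in\range(C)$, then $a^\top C^+a$ is the least $\tau\ge0$ with $aa^\top\preceq\tau C$. It therefore does not increase when $C$ grows.
\end{itemize}

The function $\swap$ obeys the triangle inequality, since $\dim(U\cap V')\ge\dim(U\cap V)+\dim(V\cap V')-k$. It is unchanged when both subspaces are replaced by their orthogonal complements. If $\swap(V,V')=s$, then $P_V-P_{V'}$ is a difference of two projections of rank $s$. Hence, for every subspace $E$,
\begin{equation}\label{eq:swap}
\|P_V-P_{V'}\|_F^2\le2s,\qquad|\tr((P_V-P_{V'})P_E)|\le s.
\end{equation}

\section{A Simple Algorithm with Optimal Recourse}\label{sec:insert}
\subsection{The Potential}
We say that $V$ is \emph{aligned} with $C\succeq0$ if $V\subseteq\range(C)$ or $\range(C)\subseteq V$. In the first case, let $B$ be an orthonormal basis of $V$, let $k=\dim V$, and define
\[S(V,C)=B(B^\top C^+B)^{-1}B^\top,\qquad\Phi(V,C)=F_k(S(V,C)),\qquad\Gamma(V,C)=F_k(C)-\Phi(V,C).\]
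In the second case, define $\Gamma(V,C)=0$. The definitions agree when $V=\range(C)$. In the first case, they are unaffected by restricting the ambient space to $\range(C)$, where $C$ is positive definite.

\begin{lemma}\label{lem:potential}
Let $C\succeq0$, and let $V\subseteq\range(C)$ have dimension $k$.
\begin{enumerate}
\item[(a)] $S(V,C)\preceq C$, and so $\Gamma(V,C)\ge0$. If $C\preceq C'$, then $\Phi(V,C)\le\Phi(V,C')$.
\item[(b)] If $0\preceq T\preceq C$, $\rank T\ge k$, and $V$ is a top-$k$ eigenspace of $T$, then $\Gamma(V,C)\le F_k(C)-F_k(T)$.
\item[(c)] If $C\succ0$, then $\Phi(V,C)=\ln\det C-\ln\det C[V^\perp]$ and $\Gamma(V,C)=\Gamma(V^\perp,C^{-1})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Restrict to $\range(C)$. For a $k\times k$ matrix $K\succ0$,
\[BKB^\top\preceq C\iff\|C^{-1/2}BK^{1/2}\|_2\le1\iff K\preceq(B^\top C^{-1}B)^{-1}.\]
Thus $S(V,C)$ is the largest positive semidefinite matrix below $C$ with range $V$. If $C\preceq C'$, this property of $S(V,C')$ gives $S(V,C)\preceq S(V,C')$, which proves (a). In (b) it gives $P_VTP_V\preceq S(V,C)$, and hence $F_k(T)\le\Phi(V,C)$. The first identity in (c) is Jacobi's identity. It implies
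\[\Gamma(V,C)=-\sum_{i=k+1}^d\ln\lambda_i(C)+\ln\det C[V^\perp]=F_{d-k}(C^{-1})-\Phi(V^\perp,C^{-1}).\qedhere\]
\end{proof}

\subsection{Local Search}
\begin{definition}
A $k$-dimensional subspace $V$ is \emph{good} for $C\succeq0$ if, with $\lambda_i=\lambda_i(C)$,
\begin{enumerate}
\item[(G1)] $\lambda_i(C[V^\perp])\le(1+\eps)\lambda_{k+i}$ for all $i\ge1$;
\item[(G2)] $\lambda_i(C[V])\ge\lambda_i-\eps\lambda_{k+1}$ for all $i\le k$;
\item[(G3)] $\sum_{i\le k}\lambda_i-\tr C[V]\le\eps\sum_{i=k+1}^{2k}\lambda_i$.
\end{enumerate}
Unit vectors $y\in V^\perp$ and $z\in V+\R y$ form an \emph{improving pair} if $y^\top Cy>(1+\eps)z^\top Cz$.
\end{definition}

The left side of (G3) equals $\tr C[V^\perp]-\tail_k(C)$. So for $C=A^\top A$, conditions (G1)--(G3) are exactly \eqref{eq:tail}--\eqref{eq:frob}. We first show that any violation is witnessed by two vectors.

\begin{lemma}\label{lem:pair}
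If $C\succ0$ and $V$ is not good for $C$, then an improving pair exists and can be found with $O(1)$ eigendecompositions.
\end{lemma}
\begin{proof}
Suppose (G1) fails at $i$. Let $Y\subseteq V^\perp$ be a top-$i$ eigenspace of $C[V^\perp]$, and let $z$ be a unit bottom eigenvector of $C[V+Y]$. Since $\dim(V+Y)=k+i$, interlacing gives $z^\top Cz\le\lambda_{k+i}$. Choose a unit vector $y\in Y$ with $z\in V+\R y$. Then $y^\top Cy\ge\lambda_i(C[V^\perp])>(1+\eps)z^\top Cz$.

Suppose (G2) fails at $i$. Let $X\subseteq V$ be spanned by eigenvectors $i,\ldots,k$ of $C[V]$. The space $X+V^\perp$ has codimension $i-1$, so a unit top eigenvector $u$ of $C[X+V^\perp]$ satisfies $u^\top Cu\ge\lambda_i$. Choose unit vectors $x\in X$ and $y\in V^\perp$ whose span contains $u$, and let $u'$ be a unit vector in that plane orthogonal to $u$. Computing the trace of $C$ on the plane in both bases gives
\[y^\top Cy-u'^\top Cu'=u^\top Cu-x^\top Cx\ge\lambda_i-\lambda_i(C[V])>\eps\lambda_{k+1}.\]
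A unit bottom eigenvector $z$ of $C[V+\R y]$ satisfies both $z^\top Cz\le u'^\top Cu'$ and $z^\top Cz\le\lambda_{k+1}$. Hence $(y,z)$ is improving.

Suppose (G3) fails. Let $V^*$ be a top-$k$ eigenspace of $C$, and put $X=V+V^*$ and $s=\dim X-k\le k$. We have $\lambda_i(C[X])=\lambda_i$ for $i\le k$, and $\lambda_{k+i}(C[X])\le\lambda_{k+i}$ for all $i$. Therefore
\[\sum_{i=1}^s\Big(\lambda_i(C[X\cap V^\perp])-\lambda_{k+i}(C[X])\Big)=\sum_{i\le k}\lambda_i-\tr C[V]>\eps\sum_{i=1}^s\lambda_{k+i}(C[X]).\]
So (G1) fails for $V$ and $C[X]$ inside the space $X$. The first case gives an improving pair in $X$, and this pair is also improving for $C$.
\end{proof}

An improving pair specifies a swap: add the direction $Cy$, then keep the part orthogonal to $z$.

\begin{lemma}\label{lem:exchange}
Let $C\succ0$, let $(y,z)$ be an improving pair for $V$, and put $V'=(V+\R Cy)\cap z^\perp$. Then $\dim V'=k$, $\swap(V,V')\le1$, and $\Phi(V',C)>\Phi(V,C)+\ln(1+\eps)$.
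\end{lemma}
\begin{proof}
Let $Z=\{w\in V^\perp:w^\top Cy=0\}$. Since $y^\top Cy>0$, this is a hyperplane of $V^\perp$ that does not contain $y$. Thus $V^\perp=Z+\R y$ and $V'^\perp=Z+\R z$. For any $u\notin Z$, the base-times-height formula for Gram determinants, applied to the inner product given by $C$ and to the standard one, yields
\[\frac{\det C[Z+\R u]}{\det C[Z]}=\frac{\min_{w\in Z}(u-w)^\top C(u-w)}{\min_{w\in Z}\|u-w\|^2}.\]
For $u=y$, the numerator on the right is $y^\top Cy$ by the definition of $Z$. Call the denominator $h$, so that $0<h\le1$.

Now write $z=x+\beta y$ with $x\in V$ and $\|x\|^2+\beta^2=1$. Since $x\perp Z+\R y$, the squared distance from $z$ to $Z$ is $\|x\|^2+\beta^2h\ge h$. In particular $z\notin Z$, which proves the first two claims. For $u=z$ the numerator is at most $z^\top Cz$. Hence
\[\frac{\det C[V'^\perp]}{\det C[V^\perp]}\le\frac{z^\top Cz}{y^\top Cy}<\frac1{1+\eps},\]
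and Lemma~\ref{lem:potential}(c) completes the proof.
\end{proof}

\begin{algorithm}[!htb]
\caption{$\Repair(V,C)$}\label{alg:repair}
\begin{algorithmic}[1]
\REQUIRE $C\succeq0$ and a $k$-dimensional subspace $V$ aligned with $C$
\WHILE{$V$ is not good for $C$}
\STATE Find an improving pair $(y,z)$ inside $\range(C)$ using Lemma~\ref{lem:pair}
\STATE $V\gets(V+\R Cy)\cap z^\perp$
\ENDWHILE
\STATE Return $V$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:repair}
$\Repair(V,C)$ terminates and returns a subspace that is good for $C$ and aligned with $C$. Each iteration makes one swap, and it increases $\Phi$ and decreases $\Gamma$ by more than $\ln(1+\eps)$.
\end{lemma}
\begin{proof}
If $\range(C)\subseteq V$, then $V$ is already good. Otherwise $V\subseteq\range(C)$. Restricting to $\range(C)$ removes only zero eigenvalues from $C$ and $C[V^\perp]$, so it does not affect goodness. Lemmas~\ref{lem:pair} and~\ref{lem:exchange} apply in this space. The loop ends because $\Gamma\ge0$.
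\end{proof}

\subsection{Row Arrivals}
\begin{algorithm}[!htb]
\caption{Consistent approximation of all singular values}\label{alg:insert}
\begin{algorithmic}[1]
\STATE $C_0\gets0$; let $V$ be any $k$-dimensional subspace
\FOR{each row $a_t$}
\STATE $C_t\gets C_{t-1}+a_ta_t^\top$
\IF{$\rank C_t>k$}
\STATE $V\gets\Repair(V,C_t)$
\ELSIF{$a_t\notin V$}
\STATE $V\gets U+\R a_t$, where $U$ is a hyperplane of $V$ containing $\range(C_{t-1})$
\ENDIF
\STATE Output $V$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:insert}. While $\rank C_t\le k$, the output contains $\range(C_t)$ and is therefore good. A swap in this period occurs only when the rank increases, so the hyperplane $U$ exists and there are at most $k$ such swaps.

Suppose the rank reaches $k$, first at time $t_0$. Then $V=\range(C_{t_0})$. Ranges only grow, so by Lemma~\ref{lem:repair} every later output lies in $\range(C_t)$ and is good. This proves \eqref{eq:tail}--\eqref{eq:frob}. The statement about norms follows from \eqref{eq:tail}, because a unitarily invariant norm is monotone in the singular values.

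At time $t_0$, the quantity $e^{\Phi}$ is the product of the nonzero eigenvalues of the integer matrix $C_{t_0}$. Up to sign, this is a nonzero coefficient of its characteristic polynomial, so $\Phi\ge0$. By Lemma~\ref{lem:potential}(a), arrivals never decrease $\Phi$, and $\Phi\le F_k(C_n)\le k\ln(ndM^2)$ throughout. Each swap after time $t_0$ increases $\Phi$ by more than $\ln(1+\eps)$. Hence there are at most $k\log_{1+\eps}(ndM^2)$ of them.
\end{proof}

After time $t_0$, the proof uses only that the matrices increase. We can therefore apply it to a monotone sketch.

\begin{corollary}\label{cor:space}
In the setting of Theorem~\ref{thm:main}, Frobenius accuracy can be maintained deterministically with $O(\frac k\eps\log(ndM))$ swaps while storing $O(kd/\eps)$ real numbers.
\end{corollary}
\begin{proof}
Let $\ell=k+\lceil k/\eps\rceil$. Frequent Directions~\cite{GLPW16} starts from $G_0=0$, sets $\delta_t=\lambda_\ell(G_{t-1}+a_ta_t^\top)$, and lets $G_t$ be the positive part of $G_{t-1}+a_ta_t^\top-\delta_tI$. With $\Delta_t=\sum_{s\le t}\delta_s$, its analysis gives $\rank G_t<\ell$, $G_t\preceq C_t\preceq G_t+\Delta_tI$, and $\Delta_t\le\tail_k(C_t)/(\ell-k)$.

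The matrices $\widehat C_t=G_t+\Delta_tI$ increase with $t$. They equal $C_t$ while $\rank C_t\le k$, and they have norm at most $2ndM^2$. Run Algorithm~\ref{alg:insert} on them, testing only (G3) in \Repair. The bound on swaps follows as before. Since $C_t\preceq\widehat C_t\preceq C_t+\Delta_tI$, condition (G3) for $\widehat C_t$ gives
\[\sum_{i\le k}\lambda_i(C_t)-\tr C_t[V]\le k\Delta_t+\eps\big(\tail_k(C_t)+k\Delta_t\big)\le3\eps\tail_k(C_t).\]
Now rescale $\eps$. Apart from a factorization of $G_t$, each swap involves only $O(k)$ vectors.
\end{proof}

\section{Algorithm for Deletions and Sliding Windows}\label{sec:dyn}
\subsection{A Single Update}
We begin by comparing the effect of one row on two ordered matrices.

\begin{lemma}\label{lem:compare}
If $0\preceq S\preceq C$ and $\rank S\ge k$, then for every vector $a$,
\[F_k(C+aa^\top)-F_k(S+aa^\top)\le F_k(C)-F_k(S)+\ln4.\]
\end{lemma}
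\begin{proof}
For $T\in\{S,C\}$, put $\theta=\lambda_k(T)>0$ and $g(T)=\ln(1+a^\top(T+\theta I)^{-1}a)$. By interlacing, the intervals $J_i=[\lambda_i(T),\lambda_i(T+aa^\top)]$ have disjoint interiors. They lie in $[\theta,\infty)$ for $i\le k$ and in $[0,\theta]$ for $i>k$. By the definition of $F_k$ and the determinant lemma,
\[F_k(T+aa^\top)-F_k(T)=\sum_{i\le k}\int_{J_i}\frac{dx}x,\qquad g(T)=\sum_i\int_{J_i}\frac{dx}{x+\theta}.\]
The first quantity minus the second is at most $\int_\theta^\infty(\frac1x-\frac1{x+\theta})\,dx=\ln2$, and at least $-\int_0^\theta\frac{dx}{x+\theta}=-\ln2$. Finally, $g(C)\le g(S)$ because $S+\lambda_k(S)I\preceq C+\lambda_k(C)I$.
\end{proof}

\begin{lemma}\label{lem:absorb}
Let $C,C'\succeq0$ with $C'=C\pm aa^\top$, and let $V$ be a $k$-dimensional subspace aligned with $C$. One can compute a $k$-dimensional subspace $V'=\Absorb(V,C,C')$, aligned with $C'$, such that $\swap(V,V')\le1$ and $\Gamma(V',C')\le\Gamma(V,C)+\ln4$.
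\end{lemma}
\begin{proof}
\emph{Insertion.} If $\rank C<k$, then at most one swap gives $V'\supseteq\range(C')$, whose gap is zero. Otherwise $V\subseteq\range(C)$. Put $S=S(V,C)$ and let $V'$ be a top-$k$ eigenspace of $S+aa^\top\preceq C'$. (This is one step of incremental SVD~\cite{Bra06}, applied to $S$.) Then $V'$ lies in both $V+\R a$ and $\range(C')$. Lemmas~\ref{lem:potential}(b) and~\ref{lem:compare} bound its gap.

\emph{Deletion.} If $\rank C\le k$, take $V'=V$. Otherwise restrict to $\range(C)$, which contains $V$ and $a$. In this space put
\[H=C^{-1},\qquad b=Ha,\qquad\tau=a^\top Ha\le1,\qquad q=\dim V^\perp\ge1.\]
If $\tau<1$, then $C'^{-1}=H+bb^\top/(1-\tau)$. Apply the insertion case to the $q$-dimensional subspace $V^\perp$ and the matrices $H$ and $C'^{-1}$, and let $V'$ be the orthogonal complement of the result. Lemma~\ref{lem:potential}(c) gives the claim.

Now let $\tau=1$. Then $C'b=0$, so $R:=\range(C')=b^\perp$. Moreover $C'HC'=C'$, so $H[R]$ is the inverse of $C'[R]$. If $q=1$, take $V'=R$, which has gap zero and is within one swap of $V$.

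If $q\ge2$, put $S=S(V^\perp,H)$. By interlacing, $S[R]$ has rank at least $q-1$. Let $Z$ be a top-$(q-1)$ eigenspace of $S[R]$, and let $V'=R\cap Z^\perp$, which has dimension $k$. We have $Z\subseteq P_RV^\perp\subseteq V^\perp+\R b$. Hence $V'^\perp=Z+\R b\subseteq V^\perp+\R b$, so $\swap(V,V')\le1$. By parts (c) and (b) of Lemma~\ref{lem:potential}, applied inside $R$,
\begin{equation}\label{eq:drop}
\Gamma(V',C')=\Gamma(Z,H[R])\le F_{q-1}(H[R])-F_{q-1}(S[R]).
\end{equation}
For any $T\succeq0$, as $s\to\infty$ we have $\lambda_1(T+sbb^\top)/s\to\|b\|^2$ and $\lambda_{i+1}(T+sbb^\top)\to\lambda_i(T[R])$. The second limit holds because, by block inversion, $(I+T+sbb^\top)^{-1}$ tends to $(I+T[R])^{-1}\oplus0$. So the right side of \eqref{eq:drop} is the limit of $F_q(H+sbb^\top)-F_q(S+sbb^\top)$. By Lemma~\ref{lem:compare}, it is at most
\[F_q(H)-F_q(S)+\ln4=\Gamma(V^\perp,H)+\ln4=\Gamma(V,C)+\ln4.\qedhere\]
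\end{proof}

An update of small leverage needs no such swap.

\begin{lemma}\label{lem:light}
Let $C_-\succeq0$ and $C_+=C_-+aa^\top$, and suppose $\tau=a^\top(C_+)^+a\le\frac12$. A subspace $V$ aligned with one of $C_-,C_+$ is aligned with both, and $|\Gamma(V,C_+)-\Gamma(V,C_-)|\le2\tau$.
\end{lemma}
\begin{proof}
Since $(1-\tau)C_+\preceq C_-\preceq C_+$, the two matrices have the same range. If $V$ contains it, both gaps are zero. Otherwise restrict to this range, and let $r$ be its dimension. For $C\succ0$,
\[\ln\det C=F_k(C)+\sum_{i=k+1}^r\ln\lambda_i(C)=\Phi(V,C)+\ln\det C[V^\perp].\]
Each of the four summands is monotone in $C$. From $C_-$ to $C_+$, the left side increases by $-\ln(1-\tau)\le2\tau$. So $F_k$ and $\Phi$ each increase by an amount in $[0,2\tau]$.
\end{proof}

Lemma~\ref{lem:absorb} already removes the integrality assumption for random-order streams.

\begin{corollary}\label{cor:random}
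If the $n>k$ rows of an arbitrary real matrix arrive in uniformly random order, then \eqref{eq:tail}--\eqref{eq:frob} can be maintained at all times with $k+O(\frac k\eps\log\frac nk)$ swaps in expectation.
\end{corollary}
\begin{proof}
When $\rank C_t>k$, put $f_t=F_k(C_t)-F_k(C_{t-1})$; otherwise put $f_t=0$. Run Algorithm~\ref{alg:insert}, but call \Absorb{} before \Repair{} whenever $f_t>1$. By Lemmas~\ref{lem:potential}(a) and~\ref{lem:absorb}, step $t$ adds at most $2\min(1,f_t)$ to the gap. So there are at most $k+O(\frac1\eps)\sum_{t>k}\min(1,f_t)$ swaps.

Condition on the set of the first $t$ rows, and suppose $\rank C_t>k$. Fix an orthonormal basis $B$ of a top-$k$ eigenspace of $C_t$, and put $\ell(a)=a^\top B(B^\top C_tB)^{-1}B^\top a$. These values sum to $k$ over the $t$ rows, so $\E\,\ell(a_t)=k/t$. By interlacing and the determinant lemma,
\[e^{F_k(C_{t-1})}\ge\det(B^\top C_{t-1}B)=(1-\ell(a_t))\,e^{F_k(C_t)}.\]
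Thus $\min(1,f_t)\le2\ell(a_t)$. Summing $2k/t$ over $k<t\le n$ proves the bound.
\end{proof}

\subsection{Arbitrary Updates}
For $\rho\ge0$, define the effective dimension
\[D_\rho(C)=\sum_{i:\,\lambda_i(C)>0}\frac{\lambda_i(C)}{\lambda_i(C)+\rho}.\]
It is continuous and nonincreasing in $\rho$, and $D_0(C)=\rank C$. For $\rho>0$ and every $q$,
\begin{equation}\label{eq:eff}
D_\rho(C)\le q+\tail_q(C)/\rho.
\end{equation}
Algorithm~\ref{alg:dyn} runs the local search on $C+\rho I$. It works in \emph{phases}, each ending with the update that triggers a restart.

\begin{algorithm}[!htb]
\caption{Consistent approximation under insertions and deletions}\label{alg:dyn}
\begin{algorithmic}[1]
\STATE $C\gets0$, $\rho\gets0$, $c\gets0$; let $V$ be any $k$-dimensional subspace
\FOR{each insertion or deletion of a row $a$}
\STATE $C'\gets C\pm aa^\top$; let $C_+$ be the larger of $C$ and $C'$
\STATE $\hat\tau\gets a^\top(C_++\rho I)^+a$ and $c\gets c+\hat\tau$
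\IF{$c>m$}
\STATE Restart: $c\gets0$, $\rho\gets\min\{x\ge0:D_x(C')\le3m\}$, $V\gets$ a top-$k$ eigenspace of $C'$
\ELSE
\STATE If $\hat\tau>\frac12$, set $V\gets\Absorb(V,C+\rho I,C'+\rho I)$
\STATE $V\gets\Repair(V,C'+\rho I)$
\ENDIF
\STATE $C\gets C'$; output $V$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness.}
We first show that the ridge stays in the right range throughout a phase.

\begin{lemma}\label{lem:ridge}
At every output, $\rho\le\tail_m(C)/m$. At the $t$-th update, $\hat\tau\le\tau_t$.
\end{lemma}
\begin{proof}
We claim that an update changes $D_\rho$ by at most $\hat\tau$. For $\rho=0$, this holds because the rank changes only if $\hat\tau=1$. For $\rho>0$, we have $D_\rho(C)=d-\rho\tr(C+\rho I)^{-1}$. With $N=C_+-aa^\top+\rho I\succeq\rho I$, the Sherman--Morrison formula shows that the change has magnitude
\[\frac{\rho\,a^\top N^{-2}a}{1+a^\top N^{-1}a}\le\frac{a^\top N^{-1}a}{1+a^\top N^{-1}a}=\hat\tau.\]

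A phase with $\rho>0$ starts with $D_\rho=3m$. At every output we have $c\le m$, so $D_\rho(C)\ge2m$. Inequality \eqref{eq:eff} with $q=m$ now gives the first statement, which is trivial for $\rho=0$.

Every phase starts with $D_\rho\le3m$, and $c$ never exceeds $m+1$. Hence $D_\rho(C_+)\le5m$ whenever $\hat\tau$ is computed. If $\rho=0$, this gives $\tail_{10m}(C_+)=0$. If $\rho>0$, then fewer than $10m$ eigenvalues of $C_+$ exceed $\rho$, and each remaining eigenvalue $\lambda$ contributes at least $\lambda/(2\rho)$ to $D_\rho$. In both cases $\rho\ge\tail_{10m}(C_+)/(10m)$, and so $\hat\tau\le\tau_t$.
\end{proof}

\begin{lemma}\label{lem:correct}
Every output of Algorithm~\ref{alg:dyn} satisfies \eqref{eq:dyn} with $2\eps$ in place of $\eps$.
\end{lemma}
\begin{proof}
At the start of a phase, $V$ is good for $C+\rho I$ and aligned with it. By Lemmas~\ref{lem:absorb}, \ref{lem:light} and~\ref{lem:repair}, the same holds at every output. Conditions (G1) and (G3) for $C+\rho I$ imply
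\[\lambda_i(C[V^\perp])\le(1+\eps)\lambda_{k+i}(C)+\eps\rho,\qquad\tr C[V^\perp]-\tail_k(C)\le\eps(\tail_k(C)+k\rho).\]
By Lemma~\ref{lem:ridge}, $\rho\le\tail_m(C)/m\le\tail_k(C)/k$.
\end{proof}

\paragraph{Recourse.}
Every swap can be charged to the counter $c$.

\begin{lemma}\label{lem:phase}
In any initial segment of a phase whose values $\hat\tau$ sum to $c$, the algorithm makes at most $9c/\eps$ swaps.
\end{lemma}
\begin{proof}
The gap $\Gamma(V,C+\rho I)$ is zero at the start of the phase. Consider an update that does not cause a restart. If $\hat\tau\le\frac12$, it adds at most $2\hat\tau$ to the gap. Otherwise \Absorb{} makes at most $1\le2\hat\tau$ swaps, and the gap grows by at most $\ln4\le3\hat\tau$. The gap is nonnegative, so \Repair{} makes at most $3c/\ln(1+\eps)\le6c/\eps$ swaps in total. If the segment ends with a restart, that restart costs at most $k\le m<c$ swaps. The total is at most $2c+6c/\eps+c$.
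\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
Run Algorithm~\ref{alg:dyn} with accuracy $\eps/2$. Lemma~\ref{lem:correct} gives \eqref{eq:dyn}. Extend $J$ backwards to the start of a phase, which adds at most $m$ to the sum of the values $\hat\tau$. Lemmas~\ref{lem:phase} and~\ref{lem:ridge} then give the bound on swaps.
\end{proof}

\subsection{Sliding Windows}
It remains to sum the scores. The next lemma is a rank-$q$ version of \cite[Theorem 1.5]{WY22}, and the first part of its proof is their argument.

\begin{lemma}\label{lem:scores}
Let $b_1,\ldots,b_N\in\mathbb{Z}^d$ have entries of magnitude at most $M$, and let $q\ge1$. Put $G_j=\sum_{i\le j}b_ib_i^\top$, $\rho_j=\tail_q(G_j)/q$, and $\ell_j=b_j^\top(G_j+\rho_jI)^+b_j$. Then $\sum_j\ell_j=O(q\log(NdM))$.
\end{lemma}
\begin{proof}
Let $\Lambda=NdM^2\ge\tr G_N$. Let $j_0$ be the first index with $\rank G_{j_0}=2q$, or $N$ if there is none.

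For $j\le j_0$, let $\pi_j$ be the product of the nonzero eigenvalues of $G_j$, with $\pi_0=1$. At most $2q$ of these steps increase the rank, and each has $\ell_j\le1$. At such a step, $\pi_j/\pi_{j-1}$ is the squared distance from $b_j$ to the span of the earlier rows. The product of these ratios is the Gram determinant of the rank-increasing rows, which is a positive integer. At every other step, $\pi_j/\pi_{j-1}=(1-b_j^\top G_j^+b_j)^{-1}\ge e^{\ell_j}$. Thus $\pi_{j_0}\ge1$ and
\[\sum_{j\le j_0}\ell_j\le2q+\ln\pi_{j_0}\le2q+2q\ln\Lambda.\]

Now suppose $j_0<N$, so that $2q\le d\le\Lambda$. From $1\le\pi_{j_0}\le\Lambda^q\lambda_{q+1}(G_{j_0})^q$ we obtain
\[\frac1{q\Lambda}\le\rho_{j_0}\le\cdots\le\rho_N\le\frac\Lambda q.\]
Let $\psi(G,\rho)=\ln\det(I+G/\rho)\ge0$. Its derivative in $\rho$ is $-D_\rho(G)/\rho$, and \eqref{eq:eff} gives $D_\rho(G_{j-1})\le2q$ for $\rho\ge\rho_{j-1}$. So for $j>j_0$,
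\[\ell_j\le-\ln(1-\ell_j)=\psi(G_j,\rho_j)-\psi(G_{j-1},\rho_j)\le\psi(G_j,\rho_j)-\psi(G_{j-1},\rho_{j-1})+2q\ln\frac{\rho_j}{\rho_{j-1}}.\]
The sum over $j>j_0$ telescopes to at most $\psi(G_N,\rho_N)+4q\ln\Lambda$. Treating the top $q$ eigenvalues separately from the rest gives $\psi(G_N,\rho_N)\le q\ln(1+q\Lambda^2)+q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Apply Theorem~\ref{thm:dyn}, where step $t$ deletes $a_{t-W}$ if $t>W$ and then inserts $a_t$. The ridge leverage score of a row does not increase when other rows are added, because both the Gram matrix and the ridge grow.

Fix $W$ consecutive steps. No row is both inserted and deleted during them. When a row is inserted, all rows inserted earlier in these steps are therefore present. Its score is at most the corresponding $\ell_j$ in Lemma~\ref{lem:scores}, applied with $q=10m$ to the list of inserted rows. When a row is deleted, all rows deleted later in these steps are present. Its score is at most the corresponding $\ell_j$ for the list of deleted rows in reverse order. Each list has length at most $W$, so $\sum_t\tau_t=O(m\log(WdM))$.
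\end{proof}

The proof does not use the order in which rows expire. It applies to any interval of updates in which no row is both inserted and deleted, with $W$ an upper bound on the number of rows present.

\section{Recourse Lower Bounds}\label{sec:lb}
All rows in this section are multiples of standard basis vectors.

\begin{proof}[Proof of Theorem~\ref{thm:lb}(a)]
Put $\beta=(1+\eps)^{1+\delta}$ and $\gamma=1-(1+\eps)/\beta>0$. Define $\mu_0=1$ and $\mu_j=\lceil\sqrt\beta\,\mu_{j-1}\rceil$, so that $\beta^{j/2}\le\mu_j\le\beta^{j/2}/(1-\beta^{-1/2})$. The largest $L$ with $\mu_L\le M$ satisfies $L=\log_\beta M^2-O(1)$. Let $n=k(L+1)$ and $d=n+\lceil k^2/(\gamma\delta)\rceil$. In round $j=0,\ldots,L$, choose $k$ unused coordinates uniformly at random and insert $\mu_j$ times each of their basis vectors.

Fix a round $j\ge1$. Let $E$ be the span of its rows, and let $V$ and $V'$ be the outputs before and after it. After the round, $\sigma_{k+1}^2(A)=\mu_{j-1}^2$. For a unit vector $x\in E$ we have $A^\top A\succeq\mu_j^2xx^\top$. Spectral accuracy gives $\mu_j^2\|x-P_{V'}x\|^2\le(1+\eps)\mu_{j-1}^2$, and hence $\|P_{V'}x\|^2\ge\gamma$. Since $\dim E=\dim V'$, the projection from $E$ to $V'$ and its adjoint have the same singular values. So $\|P_Ev\|^2\ge\gamma$ for every unit vector $v\in V'$.

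On the other hand, $E$ is drawn from at least $d-n$ coordinates after $V$ is fixed. Thus $\E\tr(P_VP_E)\le k^2/(d-n)\le\gamma\delta$. By Markov's inequality, with probability at least $1-\delta$ every unit vector $v\in V$ has $\|P_Ev\|^2<\gamma$. In that case $V\cap V'=\{0\}$, and the round contains at least $k$ swaps.

The expected total is at least $(1-\delta)kL$. Since $nd=O(\log^2M)$ and $\frac{1-\delta}{1+\delta}\ge1-2\delta$, this exceeds $(1-3\delta)k\log_{1+\eps}(ndM^2)$ for large $M$.
\end{proof}

The other two parts use one observation. Suppose $A^\top A=sI+b^2P_E$, where $\dim E\le k$ and $b^2\ge6\eps s>0$. Then $\sigma_{k+1}^2(A)=s$, while $\|A-AP\|_2^2\ge s+b^2(1-e^\top Pe)$ for each unit vector $e\in E$. Spectral accuracy forces $e^\top Pe\ge\frac56$. If it holds with probability $9/10$, then
\begin{equation}\label{eq:forced}
\E\,e^\top Pe\ge\tfrac34.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(b)]
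First insert $s_0=\lceil1/\eps\rceil$ copies of each of the $4k$ basis vectors. Round $j\ge0$ starts with Gram matrix $s_jI$. It sets $b_j=\lceil\sqrt{6\eps s_j}\rceil$ and inserts $b_je_1,\ldots,b_je_{4k}$ in uniformly random order. Since $\eps s_j\ge1$, we have $b_j^2\le12\eps s_j$. Hence $s_{j+1}\le(1+12\eps)s_j$ and $b_j^2\le24(1+12\eps)^j$. We can therefore run $\Theta(\frac1\eps\log M)$ rounds with entries at most $M$.

Suppose the algorithm is spectrally accurate. In each of the first $k$ steps $t$ of a round, the new direction $e$ is uniform among at least $3k$ basis vectors. So $\E\,e^\top P_{t-1}e\le\frac13$. By \eqref{eq:forced} and Jensen's inequality,
\[\E\|P_t-P_{t-1}\|_F^2\ge\big(\E\,e^\top(P_t-P_{t-1})e\big)^2\ge\big(\tfrac5{12}\big)^2.\]
Each round thus has expected recourse $\Omega(k)$.

Suppose instead that the algorithm is Frobenius accurate. Let $E$ be the span of the first $k$ rows of round $j$, and let $P$ and $P'$ be the outputs before and after these rows. The optimal cost is then $3ks_j$, and the cost of $P'$ is $3ks_j+b_j^2(k-\tr(P'P_E))$. Accuracy forces $\tr(P'P_E)\ge k/2$, so $\E\tr(P'P_E)\ge\frac9{20}k$. Since $\E\tr(PP_E)=k/4$, inequality \eqref{eq:swap} shows that the round contains at least $k/5$ swaps in expectation.
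\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(c)]
Let $s=\lfloor\frac1{6\eps}\rfloor$ and $W=sd+k$, and repeat $e_1,\ldots,e_d$ cyclically. For $t\ge W$, the window has Gram matrix $sI+P_{E_t}$, where $E_t$ is spanned by the last $k$ rows. By \eqref{eq:forced}, $\E\tr(P_tP_{E_t})\ge\frac34k$. Since $d\ge2k$, the spaces $E_t$ and $E_{t+k}$ are orthogonal, so $\E\tr(P_tP_{E_{t+k}})\le\frac14k$. By \eqref{eq:swap}, the algorithm makes at least $k/2$ swaps in expectation between times $t$ and $t+k$. This amounts to $\Omega(W)=\Omega(d/\eps)$ swaps per window.
\end{proof}

\end{document}
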